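# How Much Does a Slowly Leaking Random Linear Network Remember of Its I.I.D. Input Streams?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Restricted isometry bounds show that a random linear network can store sparse input streams. They do not say exactly how much is stored, or whether an efficient decoder can retrieve all of it. We answer both questions for a noisy network with M nodes whose connectivity is an orthogonal matrix with independent random eigenphases, scaled by a leak with time constant τ. The network is driven forever by L ≥ 1 streams of i.i.d. samples from a known law with finite fourth moment. In the limit M, τ → ∞ with M/(τL) fixed, and at every fixed positive noise level, we determine the minimum mean squared error as a function of the age of the input. A readout with a bounded number of matrix–vector products comes arbitrarily close to this error, so there is no gap between optimal and efficient recovery. When L → ∞, the whole memory curve follows from one scalar equation. Suppose that a fraction d of the samples is nonzero, the leak is tuned, and the noise is a small enough constant. Then a window with K expected nonzeros is recovered to any prescribed mean squared error from (1+η)K/(1−d) nodes, or from (1+η)K nodes when L → ∞, for any η > 0.**

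***Index Terms*—Short-term memory, linear neural network, sparse signals, minimum mean squared error, message passing**

## I. Introduction

Random recurrent networks are useful for prediction because their state retains part of their input history [1]. The standard model for this short-term memory (STM) has $M$ nodes $x[n]\in\mathbb R^M$, driven by $L$ streams $s[n]\in\mathbb R^L$ through

$$x[n]=Wx[n-1]+Zs[n]+\epsilon[n].\tag{1}$$

Here $W$ is the connectivity matrix, $Z$ is the feed-forward matrix and $\epsilon[n]$ is noise.

Charles, Yin and Rozell [6] studied (1) for random orthogonal $W$ and Gaussian $Z$. They proved that $L$ streams of length $N$, with total sparsity $K$ in an incoherent basis, can be recovered from $O(K\log^5(NL))$ nodes. Their network starts from a known state and never forgets. A network that runs indefinitely must leak, and then its whole past interferes with the recent inputs. The basic object is its *memory curve*: the smallest error with which any decoder can recover an input of a given age.

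We determine this curve for a slowly leaking version of the network in [6], with i.i.d. inputs and any number of streams, including one. We also show that an efficient readout attains it. Comparable results fail for message passing with i.i.d. Gaussian measurement matrices. They hold here because the network is stationary, which forces an exact balance between the information that enters the state and the information that the leak removes. We prove that message passing can stop improving only when it has accounted for this entire balance.

Our guarantees are asymptotic and average over the inputs. They complement the finite-size, worst-case guarantees of [6].

## II. Background

### A. Network memory

With uncorrelated inputs and linear readouts, the memory summed over all ages is at most $M$ [2]. Linear readouts have been analyzed in detail [3], [8], [9], but they cannot exploit sparsity.

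Ganguli and Sompolinsky [4] computed memory curves for $\ell_1$ decoding of an infinite sparse stream. They used the replica method and an *annealed* approximation, which replaces the vectors $W^kz$ by independent Gaussian vectors. Charles, Yap and Rozell [5] treated the exact dynamics through the restricted isometry property, and gave an upper bound on the error for infinite streams. Multiple streams and low-rank inputs followed in [6], [7]. To our knowledge, the optimal memory curve of the exact dynamics has not been determined for non-Gaussian inputs.

### B. Optimal and efficient recovery

For i.i.d. Gaussian measurement matrices, the minimum mean squared error (MMSE) is known [10], [11]. In part of the parameter range, approximate message passing does strictly worse. Spatially coupled matrices are designed to remove this gap [12]–[14]. Exponential power allocation plays the same role for sparse superposition codes [15], [16], and the leak in (1) acts as such an allocation. These are the closest precedents for our result. Their proofs use independent or rotationally invariant matrices, whereas a single-stream network has only $O(M)$ random parameters.

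Our readout is a form of expectation propagation, or orthogonal message passing [17]–[19]. The dynamics of such methods have been studied for structured matrices [20], [21] and for variance profiles [22]. We prove the version we need in Appendix C. Deducing optimality from an information identity follows the spirit of the area theorem in coding theory [23].

### C. The scalar Gaussian channel

Let $S$ have mean $0$, variance $1$ and fourth moment $\kappa<\infty$. Let $S_\gamma=S+g/\sqrt\gamma$, where $g$ is an independent standard Gaussian. Write $I(\gamma)=I(S;S_\gamma)$, in nats, and let $m(\gamma)$ be the MMSE of $S$ given $S_\gamma$. We use the identities [24]

$$I'(\gamma)=\tfrac12m(\gamma),\qquad m'(\gamma)=-\mathbb E\big[\operatorname{Var}(S\mid S_\gamma)^2\big]\in[-\kappa,-m(\gamma)^2].$$

Define

$$v(\gamma)=\frac{m(\gamma)}{1-\gamma m(\gamma)},\qquad\text{so that}\qquad m(\gamma)=\frac{v(\gamma)}{1+\gamma v(\gamma)}.$$

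Since $(1/v)'=-m'/m^2-1\ge0$, the function $v$ is nonincreasing. It is continuous and positive, with $1-\kappa\gamma\le v(\gamma)\le1$. The Fisher information of $S_\gamma$ is $\gamma-\gamma^2m(\gamma)=\gamma/(1+\gamma v(\gamma))$.

## III. Infinite stream model

Let $M$ be even and let $W=\lambda O$ with $\lambda=e^{-1/\tau}$. As in [6], the matrix $O$ rotates $M/2$ fixed orthogonal planes by independent uniform angles $w_m$. The matrix $Z=[z_1,\dots,z_L]$ is independent of $O$ and has i.i.d. $\mathcal N(0,1/M)$ entries.

The samples $s_l[n]$, $n\in\mathbb Z$, are independent copies of $S$. The noise vectors are independent $\mathcal N(0,\sigma^2(1-\lambda^2)I)$, with $\sigma>0$. Because $Z$ is Gaussian, the model also covers inputs that are i.i.d. in any fixed orthonormal basis across the streams.

Index the past by $i=(k,l)$, where $k=k_i\ge0$ is the age and $l=l_i$ is the stream. Put $s_i=s_l[-k]$ and $a_i=W^kz_l$, and let $A$ have columns $a_i$. The stationary state at time $0$ is

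$$x=As+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I).$$

We write $\mathbb E$ for expectation over the inputs and noise, and $\langle\cdot\rangle$ for expectation over the network. The memory curve of a given network is

$$\mathcal E_i=\mathbb E\big(s_i-\mathbb E[s_i\mid x]\big)^2 .$$

Throughout, $\sigma$ and the law of $S$ are fixed, and

$$M\to\infty,\qquad\tau\to\infty,\qquad \frac{M}{\tau L}\to R\in(0,\infty).\tag{2}$$

The number of streams may stay fixed or grow.

A *profile* is a nondecreasing sequence $V=(v_k)_{k\ge0}$ with values in $[v_{\min},1]$, where $v_{\min}=v(\sigma^{-2})$. We also regard $V$ as the diagonal matrix with entry $v_k$ at $(k,l)$. Set

$$\Sigma=\sigma^2I+AVA^T,\qquad \hat\gamma_i=a_i^T(\Sigma-v_ka_ia_i^T)^{-1}a_i,\qquad\Gamma_k(V)=\langle\hat\gamma_i\rangle .$$

Thus $\Gamma_k(V)$ is the mean signal-to-interference ratio of the best *linear* readout at age $k$, when the other inputs have variances $V$.

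## IV. The memory curve

**Theorem IV.1.** *Consider the model of Section III in the limit (2). For each $M$ there is a profile $V^*$ that solves*

$$v_k^*=v\big(\Gamma_k(V^*)\big)\quad\text{for all }k\ge0.\tag{3}$$

*Choose any such profile, and put $\gamma_k^*=\Gamma_k(V^*)$.*

*(a) In probability over the network,*

$$\frac1M\sum_{k\ge0}\sum_{l=1}^L\big|\mathcal E_{k,l}-m(\gamma_k^*)\big|\to0 .$$

*(b) For every $\delta>0$ there is a readout $\hat s(x)$ such that, with probability tending to one over the network,*

$$\sum_i\big(\mathbb E(s_i-\hat s_i)^2-\mathcal E_i\big)\le\delta M .$$

*It uses scalar nonlinearities and a number of matrix–vector products that is bounded independently of $M$. The matrices have size $O(M)\times O(M)$ and are precomputed from the network, $\sigma$ and the law of $S$.*

*(c) If $L\to\infty$, at any rate, then (a) holds with $\gamma e^{-2k/\tau}$ in place of $\gamma_k^*$, where $\gamma$ is the unique solution of*

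$$I(\gamma)+R\sigma^2\gamma=R.\tag{4}$$

An input of age $k$ is therefore remembered as accurately as if it had been observed alone in Gaussian noise of variance $1/\gamma_k^*$.

The readout has a small accuracy parameter $\varepsilon>0$. Call an index *active* if $\lambda^{2k}\ge\varepsilon\sigma^2/\kappa$. There are $O(M\log(1/\varepsilon))$ active indices. Starting from $V^0\equiv1$, define the deterministic quantities

$$\gamma^t_k=\Gamma_k(V^t),\qquad q_k^t=\frac{\gamma_k^t}{1+v_k^t\gamma_k^t},\qquad v_k^{t+1}=\min\{1,\ v(\gamma_k^t)+\varepsilon\}.$$

Let $\Sigma_t=\sigma^2I+AV^tA^T$. Starting from $\mu^0=0$, iterate on the active indices

$$r_i^t=\mu_i^t+\frac{a_i^T\Sigma_t^{-1}(x-A\mu^t)}{q_k^t},\qquad\mu_i^{t+1}=f_{\gamma_k^t}(r_i^t).\tag{5}$$

Stop at the first $t$ with $\sup_k(v_k^t-v_k^{t+1})\le\varepsilon$, and output $\hat s_i=\hat f_{\gamma_k^t}(r_i^t)$. At inactive indices, $\mu_i^t=\hat s_i=0$. The smooth functions $f_\gamma$ and $\hat f_\gamma$, constructed in Appendix D, satisfy

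$$\begin{gathered}\mathbb Ef_\gamma(S_\gamma)=\mathbb Ef_\gamma'(S_\gamma)=0,\qquad \mathbb E(S-f_\gamma(S_\gamma))^2=\min\{1,v(\gamma)+\varepsilon\},\\ \mathbb E(S-\hat f_\gamma(S_\gamma))^2\le m(\gamma)+\varepsilon .\end{gathered}\tag{6}$$

The proof compares two consequences of stationarity. Let $J$ be the Fisher information matrix of $x$. The entropy of the state does not change in time, which gives

$$I(s[0];x)+\tfrac12\sigma^2(1-\lambda^2)\operatorname{tr}J\le M/\tau.\tag{7}$$

The same time shift, applied to $\log\det\Sigma$, shows that every solution of (3) satisfies

$$L\,I(\gamma_0^*)+\tfrac12\sigma^2(1-\lambda^2)\langle\operatorname{tr}\Sigma^{-1}\rangle=(1+o(1))M/\tau .$$

The readout shows that each term in the second relation is essentially a lower bound for the corresponding term in (7). Both bounds must then be tight, so $J\approx\Sigma^{-1}$. A convexity argument turns this into optimality at almost every index.

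## V. Memory capacity for sparse streams

**Corollary V.1.** *In the model of Section III, suppose that $S$ takes one fixed value with probability $1-d$, where $0<d<1$. Let $0<b<(1-d)/d$. If $L\to\infty$, we may instead take any $0<b<1/d$.*

*For every $\delta>0$ there are $R$ and $\sigma>0$, depending only on $b$, $\delta$ and the law of $S$, with the following property. In the limit (2), with probability tending to one, the readout (5) with small enough $\varepsilon$ recovers the last $N=\lfloor bM/L\rfloor$ samples of all streams with average mean squared error at most $\delta$.*

*Conversely, suppose that $S$ is $0$ with probability $1-d$ and $\mathcal N(0,1/d)$ otherwise. Then every linear network with $M$ nodes has $\sum_i(1-\mathcal E_i)\le M/d$.*

The window contains $K=dNL$ nonzero samples on average. So a fixed factor above $K/(1-d)$ nodes, however close to one, suffices for every $L$. With many streams the threshold is $K$. The converse shows that, for Gaussian amplitudes, no linear network has a threshold below $K$.

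## VI. Conclusions

We have determined the optimal memory curve of slowly leaking random orthogonal networks with i.i.d. inputs, and shown that a readout of bounded depth and linear width approaches it. The result concerns the exact dynamics and includes interference from the infinite past.

Three questions remain. For bounded $L$, our explicit sparse thresholds differ by a factor $1-d$, although (3) determines the curve itself. We give no explicit bound on the number of iterations as a function of accuracy. Finally, we do not treat inputs that are dependent in time, such as wavelet-sparse streams.

## Appendix

Constants may depend on $\sigma$, $R$ and the law of $S$. Constants in terms $O(\varepsilon^a)$ do not depend on $\varepsilon$, and $o(1)$ refers to the limit (2) with $\varepsilon$ fixed. Distances between laws are bounded-Lipschitz distances. Put $\Lambda=L/(1-\lambda^2)\asymp M$ and $\Omega=\{\|Z\|\le2\}$. Since $L/M\to0$, the event $\Omega$ has probability tending to one.

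### A. Entries of the network matrices

In the *annealed model*, the columns $a_i\sim\mathcal N(0,\lambda^{2k}I/M)$ are independent.

**Lemma A.1.** *Let $0\le v_k\le1$ be deterministic, let $G=A^TA$, and let $Y=G(VG)^{p-1}$. Then*

$$\langle Y_{ii}\rangle\le C^pp!\,\lambda^{2k_i},\qquad\big\langle(Y_{ij}-\delta_{ij}\langle Y_{ii}\rangle)^4\big\rangle\le C_p\lambda^{4k_j}M^{-2}.$$

*The annealed value of $\langle Y_{ii}\rangle$ is no larger than its value for the network, and differs from it by at most $C_p/L$.*

*Proof.* Identify the $m$th plane with $\mathbb C$, and let $\zeta_{ml}$ be the coordinate of $z_l$ in it. These are independent circular Gaussians of variance $2/M$, and

$$G_{ij}=\lambda^{k_i+k_j}\sum_{m=1}^{M/2}\operatorname{Re}\big(\zeta_{ml_i}\bar\zeta_{ml_j}e^{\mathrm iw_m(k_i-k_j)}\big).$$

Expand $Y_{ij}$ over paths with $p$ edges from $i$ to $j$. An internal vertex of age $k$ has weight $v_k\lambda^{2k}\le\lambda^{2k}$. Write each real part as an average over the two orientations of its edge $e$, with head $e^+$ and tail $e^-$. By Wick's formula, a block $\beta$ of oriented edges in one plane has joint moment

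$$\Big(\frac2M\Big)^{|\beta|}\,\mathbf 1\Big\{\sum_{e\in\beta}(k_{e^+}-k_{e^-})=0\Big\}\ \#\{\text{permutations }\pi\text{ of }\beta:\ l_{e^+}=l_{\pi(e)^-}\ \forall e\}.\tag{8}$$

A product of such expressions over sub-blocks is at most (8). Hence the joint cumulant of the block is at most $C_{|\beta|}$ times (8) in absolute value.

Take $r$ copies of the path. Fix the orientations, a partition of the $rp$ edges into $B$ blocks, and a permutation of each block. Let $\mathcal K$ be the space of real functions on the vertices that vanish at all path endpoints and satisfy the $B$ linear constraints in (8).

The admissible ages lie in a translate of $\mathcal K$, so some $\dim\mathcal K$ of them determine the rest. Their weighted sum is therefore at most $(1-\lambda^2)^{-\dim\mathcal K}$. The stream labels are constant on the classes generated by $e^+\sim\pi(e)^-$. Call a class *free* if it contains no endpoint. The indicator of each free class lies in $\mathcal K$, so there are at most $\dim\mathcal K$ free classes. The weighted sum over all internal labels is thus at most $\Lambda^{\dim\mathcal K}$.

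For $\langle Y_{ii}\rangle$, take $r=1$ and group the edges by plane. The block constraints involve disjoint sets of edge increments, so $\dim\mathcal K\le p-B$. Each term is then at most $\lambda^{2k_i}(2\Lambda/M)^{p-B}$. There are at most $2^pp!$ partitions equipped with permutations, which proves the first bound.

The annealed model gives the part of this nonnegative sum in which the ages are also constant on classes. If there are $p-B$ free classes, their indicators span $\mathcal K$, and the two models give the same term. Every other term is $O(1/L)$.

For the $r$th cumulant of $Y_{ij}$, we use the Leonov–Shiryaev formula [27]. It expresses a cumulant of products as a sum of products of block cumulants, over the partitions that connect all $r$ paths. Each block contributes a factor $M/2$ from the choice of plane.

In terms of increments, $\mathcal K$ is defined by the $B$ block constraints and by $r$ constraints that each path has total increment zero. In any linear dependency among these constraints, the coefficient of a path agrees up to sign with that of each block meeting it. By connectedness, the dependencies form a space of dimension at most one. Hence $\dim\mathcal K\le rp-B-r+1$, and the cumulant is $O(\lambda^{rk_j}M^{1-r})$.

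It remains to bound the mean when $i\ne j$. If $l_i\ne l_j$, it vanishes by the symmetry $z_{l_i}\mapsto-z_{l_i}$. If $k_i\neq k_j$, a dependency would force $k_i=k_j$. So every nonzero term has $\dim\mathcal K\le p-B-1$, and the mean is $O(\lambda^{k_j}/M)$. The first four cumulants now give the second bound. ∎

**Lemma A.2.** *Let $v_0\in[0,1]$, $v_k\in[v_{\min},1]$ for $k\geq1$, and $\sigma_1^2\in[\lambda^2\sigma^2,\sigma^2]$ be deterministic. Put $Q=A^T(\sigma_1^2I+AVA^T)^{-1}A$. For every $\eta>0$ and all large $M$, uniformly in these parameters and in $i$,*

$$Q_{ij}=c_i\delta_{ij}+Q'_{ij}+Q''_{ij},\qquad\langle (Q'_{ij})^4\rangle\le C_\eta\lambda^{4k_j}M^{-2},\qquad\Big\langle\mathbf 1_\Omega\sum_j(Q''_{ij})^2\Big\rangle\le\eta,$$

*where $c_i$ is deterministic.*

*Proof.* Let $P=AVA^T$. By Lemma A.1, $\langle a_i^Te^{cP}a_i\rangle\le C$ for some $c>0$. Polynomials multiplied by a fixed decaying exponential are dense in $C_0[0,\infty)$. So for any $\eta'>0$ there is a polynomial $\pi$ with

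$$(1+u)\big((\sigma_1^2+u)^{-1}-\pi(u)\big)^2\le\eta'e^{cu}\qquad(u\ge0).$$

One polynomial serves for all $\sigma_1$ when $M$ is large. Put $Q''=Q-A^T\pi(P)A$. On $\Omega$ we have $AA^T\preceq P/v_{\min}+4I$, and therefore $\sum_j(Q''_{ij})^2\le C\eta'a_i^Te^{cP}a_i$. Apply Lemma A.1 to $A^T\pi(P)A$. ∎

We record two consequences. First, for any deterministic index set $U$ that does not contain $i$,

$$\Big\langle\mathbf 1_\Omega\sum_{j\in U}Q_{ij}^2\Big\rangle\le C'_\eta|U|/M+2\eta.\tag{9}$$

Second, define $\hat\gamma_i$ with noise level $\sigma_1$, so that $Q_{ii}=\hat\gamma_i/(1+v_k\hat\gamma_i)$. On $\Omega$, the variable $\hat\gamma_i$ is a Lipschitz function of $Q_{ii}$. It is also uniformly integrable, because $\hat\gamma_i\le|z_l|^2/\sigma_1^2$. With $\gamma_k=\langle\hat\gamma_i\rangle$ and $q_k=\gamma_k/(1+v_k\gamma_k)$, it follows that, uniformly,

$$\langle|\hat\gamma_i-\gamma_k|\rangle\to0,\qquad\big\langle\mathbf 1_\Omega\sup_j|Q_{ij}-q_k\delta_{ij}|\big\rangle\to0.\tag{10}$$

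### B. The balance law for profiles

**Lemma B.1.** *The following hold uniformly over profiles $V$, with $\gamma_k=\Gamma_k(V)$.*

*(i) The map $\Gamma$ reverses order, $\gamma_k$ is nonincreasing in $k$, and for $0<\eta<1/e$,*

$$\frac{(1-e\eta)^2\lambda^{2k}}{\sigma^2/\eta+(L/M)\sum_{k'}v_{k'}\lambda^{2k'}}\le\gamma_k\le\frac{\lambda^{2k}}{\sigma^2}.\tag{11}$$

*(ii) For every $\eta>0$ there is $\theta>0$ such that, for large $M$, $|\gamma_k-\gamma_{k'}|\le\eta$ whenever $|k-k'|\le\theta\tau$.*

*(iii) If $\sup_k|v_k-v(\gamma_k)|\le2\varepsilon$, then*

$$I(\gamma_0)+R\sigma^2\langle\operatorname{tr}\Sigma^{-1}\rangle/M=R+O(\varepsilon)+o(1).\tag{12}$$

*Proof.* Order reversal and the upper bound in (11) follow from the monotonicity of the matrix inverse.

For the lower bound, let $\rho_m=(M/2L)\sum_l|\zeta_{ml}|^2$, an average of $L$ standard exponential variables. Let $D$ act on the $m$th plane as multiplication by $1/\max(\rho_m,\eta)$, and let $b=DO^kz_l$. Chernoff's bound gives $\Pr(\rho_m<\eta)\le e\eta$. By symmetry between the streams,

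$$\langle b^Ta_i\rangle\ge(1-e\eta)\lambda^k,\qquad\langle|b|^2\rangle\le1/\eta,\qquad\sum_{j\ne i:\,k_j=k'}\langle(b^Ta_j)^2\rangle\le(L/M)\lambda^{2k'}.$$

For the last bound, the planes contribute independent terms with uniform phases. Cauchy–Schwarz gives $\langle b^Ta_i\rangle^2\le\gamma_k\langle b^T(\Sigma-v_ka_ia_i^T)b\rangle$, which proves (11).

Now put $\Delta_k=v_k-v_{k-1}\ge0$, with $v_{-1}=0$, so that $\sum_k\Delta_k\le1$. Since $Wa_{k,l}=a_{k+1,l}$,

$$\Sigma-W\Sigma W^T=\sigma^2(1-\lambda^2)I+\sum_j\Delta_{k_j}a_ja_j^T.\tag{13}$$

For $\alpha\in[0,1]$, let $\Sigma_\alpha=(1-\alpha)W\Sigma W^T+\alpha\Sigma$. This matrix has the form covered by Lemma A.2, with variances $v_k(\alpha)=v_{k-1}+\alpha\Delta_k$. As $\alpha$ goes from $0$ to $1$, the corresponding ratio $\hat\gamma_i(\alpha)$ goes from $\hat\gamma_{k-1,l}$ to $\hat\gamma_{k,l}$. For $k=0$ this defines $\hat\gamma_{-1,l}$ and its mean $\gamma_{-1}$. Differentiation gives

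$$-\hat\gamma_i'(\alpha)=\big(1+v_k(\alpha)\hat\gamma_i(\alpha)\big)^2\Big[\sigma^2(1-\lambda^2)|\Sigma_\alpha^{-1}a_i|^2+\sum_{j\ne i}\Delta_{k_j}Q_{ij}(\alpha)^2\Big].$$

The right side is nonnegative, which completes (i).

On $\Omega$ the prefactor is bounded. Sum over $i$ in a window of at most $\theta\tau$ ages, divide by $L$, and apply (9) for each $j$. The decrease of $\gamma_k$ over the window is at most $C(\theta+C'_\eta\theta+\eta)+o(1)$, where $o(1)$ bounds the telescoped sum outside $\Omega$. This proves (ii), including the index $k=-1$.

For (iii), we have $\log\det\Sigma-\log\det(W\Sigma W^T)=2M/\tau$. By (13),

$$\frac{2M}\tau=\int_0^1\Big[\sigma^2(1-\lambda^2)\operatorname{tr}\Sigma_\alpha^{-1}+\sum_i\frac{\Delta_k\hat\gamma_i(\alpha)}{1+v_k(\alpha)\hat\gamma_i(\alpha)}\Big]d\alpha .$$

Here $\operatorname{tr}\Sigma^{-1}\le\operatorname{tr}\Sigma_\alpha^{-1}\le\lambda^{-2}\operatorname{tr}\Sigma^{-1}$. Average over the network and divide by $L$. By (10) and (ii), replacing $\hat\gamma_i(\alpha)$ by $\gamma_k$ costs $o(1)$. The second term becomes

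$$\sum_{k\ge0}\log\frac{1+v_k\gamma_k}{1+v_{k-1}\gamma_k}=\sum_{k\ge0}\int_{\gamma_{k+1}}^{\gamma_k}\frac{v_k\,du}{1+v_ku}=\int_0^{\gamma_0}m(u)\,du+O(\varepsilon)+o(1).$$

The last step uses (ii) and the hypothesis on $V$. The integral equals $2I(\gamma_0)$, which gives (12). ∎

By (i), the map $V\mapsto v(\Gamma(V))$ preserves order and sends profiles to profiles. If it sends $V'$ to a profile below $V'$, then its iterates decrease. By dominated convergence their limit is a solution $V^*\le V'$ of (3). Taking $V'\equiv1$ proves that a solution exists.

### C. State evolution

Call a sequence of $n\times n$ matrices $X$, possibly random, *flat* if $\|X\|\le C$ surely and $\mathbb E\sum_{ij}X_{ij}^4=o(n)$. Write $|X|_i=\max_j|X_{ij}|$. For bounded matrices, flatness is equivalent to $\sum_i\mathbb E|X|_i=o(n)$.

Flatness is preserved by sums and by multiplication with bounded diagonal matrices. A bounded matrix with Frobenius norm $o(\sqrt n)$ is flat. Below, "most $i$" means all but $o(n)$ indices, uniformly.

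**Lemma C.1.** *Let $g\in\mathbb R^n$ and $\omega$ be independent standard Gaussian vectors. For a fixed number of steps, with $y^{-1}=0$, define*

$$u_i^t=F_i^t(g_i,y_i^{t-1}),\qquad y^t=B_tu^t+H_t\omega .$$

*Let $v^t,\nu^t$ be bounded nonnegative vectors, with $\nu^{-1}=0$ and $V_t=\operatorname{diag}(v^t)$. Assume:*

- *The $F_i^t$ are $C^2$, with uniformly bounded first and second derivatives.*
- *Under $\mathcal N(0,\operatorname{diag}(1,\nu_i^{t-1}))$, they satisfy $\mathbb EF_i^t=\mathbb E\partial_yF_i^t=0$ and $\mathbb E(F_i^t)^2=v_i^t$.*
- *The matrices $B_t,H_t$ are deterministic and bounded, and both $B_t$ and $B_tV_tB_t^T+H_tH_t^T-\operatorname{diag}(\nu^t)$ are flat.*

*Put $D_t=\operatorname{diag}(\partial_yF_i^t(g_i,y_i^{t-1}))$. Then:*

*(a) For most $i$, the law of $(g_i,y_i^t)$ is within $o(1)$ of $\mathcal N(0,\operatorname{diag}(1,\nu_i^t))$.*

*(b) The products $B_tD_tB_{t-1}\cdots D_{r+1}B_r$ are flat.*

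*(c) The quantities $|\mathbb Eu^t|$, $\|\operatorname{Cov}u^t-V_t\|_F$ and $\|\mathbb Eu^t\omega^T\|_F$ are $o(\sqrt n)$.*

*Proof.* We use the Gaussian Poincaré inequalities $\mathbb E|F-\mathbb EF|^p\le C\,\mathbb E|\nabla F|^p$ for $p=2,4$. We also use Chatterjee's inequality [25, Thm. 2.2]. It bounds the total variation distance between a $C^2$ function $F$ of a standard Gaussian vector, with finite fourth moment, and the Gaussian of the same mean and variance by

$$2\sqrt5\,(\mathbb E|\nabla F|^4)^{1/4}(\mathbb E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F .$$

Applying this to linear combinations shows the following. A fixed number of uniformly Lipschitz functions with $\mathbb E\|\nabla^2F\|^4\to0$ are asymptotically jointly Gaussian.

All iterates, and the diagonals of all $D_t$, are $C$-Lipschitz maps of $(g,\omega)$ into Euclidean space. This supplies the uniform integrability needed below.

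We induct on $t$. Statement (a) at earlier times gives $\|\mathbb ED_r\|_F=o(\sqrt n)$ for $r\le t$. For most $i$, it also gives $\mathbb Eu_i^t=o(1)$ and $\operatorname{Var}u_i^t=v_i^t+o(1)$. On the remaining indices the variances are bounded and $|\mathbb Eu_i^t|\le C(1+|\mathbb Ey_i^{t-1}|)$. Since $|\mathbb Ey^{t-1}|=o(\sqrt n)$ by (c), we get $|\mathbb Eu^t|=o(\sqrt n)$.

*Step 1: products.* Let $X$ be an alternating product of deterministic flat matrices and matrices $D_r$ with $r\le t$, beginning and ending with a deterministic factor. We show by induction on its length that $X$ is flat.

Let $X^{<c}$ and $X^{>c}$ be the parts to the left and right of the $c$th diagonal factor. The chain rule gives

$$|\nabla X_{ij}|^2\le C\sum_c\sum_k(X^{<c}_{ik})^2(X^{>c}_{kj})^2 .$$

The entrywise square of $X^{>c}$ has bounded row and column sums, and hence bounded operator norm. The Poincaré inequality therefore yields

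$$\sum_{ij}\mathbb E(X_{ij}-\mathbb EX_{ij})^4\le C\sum_c\sum_{ik}\mathbb E(X^{<c}_{ik})^4=o(n).$$

For the mean, write $X=BDY$ with $D=\operatorname{diag}(d_k)$, and let $Y_k$ be row $k$ of $Y$. Row $k$ of $\mathbb E[DY]$ is $\mathbb Ed_k\,\mathbb EY_k+\operatorname{Cov}(d_k,Y_k)$. For every unit vector $b$,

$$\operatorname{Var}(Y_kb)\le\mathbb E|\nabla(Y_kb)|^2\le C\sum_c\mathbb E|Y^{<c}|_k^2 .$$

The same bound, up to a constant, holds for $|\operatorname{Cov}(d_k,Y_k)|^2$. Summing over $k$ gives $\|\mathbb EX\|_F^2=o(n)$. So $X$ is flat, and (b) follows.

*Step 2: Gaussianity.* Let $\chi=Bu^t+H\omega$, for any deterministic flat $B$ and bounded $H$. Put $X_t=B$ and $X_r=BD_tB_{t-1}\cdots D_{r+1}B_r$. Let $\Theta_{rj}$ be the Jacobian of $(g_j,y_j^{r-1})$. Then

$$\frac{\partial\chi}{\partial g}=\sum_rX_r\operatorname{diag}(\partial_gF^r_j),\qquad\nabla^2\chi_i=\sum_r\sum_j(X_r)_{ij}\,\Theta_{rj}^T(\nabla^2F_j^r)\Theta_{rj}.$$

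Stacked over $j$, the $\Theta_{rj}$ form a bounded matrix. Hence $\|\nabla^2\chi_i\|\le C\sum_r|X_r|_i$. By Step 1, most coordinates of $\chi$ have vanishing Hessians, and $\operatorname{Cov}(\chi,g)=\mathbb E\,\partial\chi/\partial g$ is flat. The same statements hold at earlier times.

*Step 3: covariances.* By (c) at time $t-1$, the matrix $\operatorname{Cov}y^{t-1}-\operatorname{diag}(\nu^{t-1})$ is flat. Remove $o(n)$ indices. By Step 2, the pairs $(g_i,y_i^{t-1})$ and $(g_j,y_j^{t-1})$ are then asymptotically independent, uniformly over $i\ne j$. So the off-diagonal part $B$ of $\operatorname{Cov}u^t$ has entries $o(1)$ outside $o(n)$ rows and columns. It is bounded by the Poincaré inequality, and is therefore flat.

Apply Step 2 to $\chi=Bu^t$. For most $i$, joint Gaussianity and Gaussian integration by parts give

$$\operatorname{Cov}(u_i^t,\chi_i)=\mathbb E[\partial_gF_i^t]\operatorname{Cov}(g_i,\chi_i)+\mathbb E[\partial_yF_i^t]\operatorname{Cov}(y_i^{t-1},\chi_i)+o(1)=o(1).$$

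The other terms are bounded, so $\|B\|_F^2=\sum_i\operatorname{Cov}(u_i^t,\chi_i)=o(n)$.

Row $i$ of $\mathbb Eu^t\omega^T$ equals $\mathbb E[(D_t)_{ii}\nabla_\omega y_i^{t-1}]$. By the Poincaré inequality, its norm is at most

$$C|\mathbb E(D_t)_{ii}|+C(\mathbb E\|\nabla^2y_i^{t-1}\|^2)^{1/2}.$$

This proves (c). Finally, (c) identifies the mean and variance of $y_i^t$ for most $i$, and Step 2 gives (a). ∎

### D. Analysis of the readout

*Scalar functions.* By (11), the values $\gamma_k^t$ at active indices lie in a compact subset of $(0,\infty)$. Fix $\gamma$ in this set. Let $\hat f$ be a smooth, compactly supported $L^2$ approximation of the posterior mean, and put

$$c=\mathbb E\hat f'(S_\gamma)=\sqrt\gamma\,\mathbb E[g\hat f(S_\gamma)],\qquad f(r)=\frac{\hat f(r)-\mathbb E\hat f(S_\gamma)-cr}{1-c}.$$

Then $\mathbb Ef=\mathbb Ef'=0$. As the approximation improves, $c\to\gamma m$ with $m=m(\gamma)$, and

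$$\mathbb E(S-f(S_\gamma))^2\to\frac{m-2\gamma m^2+\gamma m^2}{(1-\gamma m)^2}=v(\gamma).$$

Multiplying $f$ by a suitable number in $[0,1]$ gives (6). We take $f=0$ when $v(\gamma)+\varepsilon\ge1$. The same $\hat f$ works for all nearby $\gamma$. By compactness, the first two derivatives of these functions, and $\hat f_\gamma$ itself, can be bounded uniformly.

*Stopping time.* The profiles $V^t$ decrease in $t$ and dominate every solution $V^*$ of (3). They equal $1$ at inactive ages, because $v(\gamma)\ge1-\kappa\gamma$.

Suppose that $v_k^t-v_k^{t+1}>\varepsilon$ for some $k$. By Lemma B.1(ii), the difference exceeds $\varepsilon/2$ on $\theta(\varepsilon)\tau$ ages. The total decrease over all steps and ages is $O(\tau\log(1/\varepsilon))$. So the iteration stops after a bounded number of steps. From now on, quantities without a superscript refer to the last step. They satisfy $0\le v_k-v(\gamma_k)\le2\varepsilon$.

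**Lemma D.1.** *The following hold in probability over the network.*

*(i) For all but $o(M)$ active $i$, the law of $(s_i,r_i)$ is within $o(1)$ of that of $(S,S_{\gamma_k})$, and $\mathbb E(a_i^T\nabla r_i(x)-1)^2=o(1)$.*

*(ii) With $\|\cdot\|_*$ the trace norm, the vector $\hat\psi=\Sigma^{-1}(x-A\mu)$ satisfies*

$$\|\mathbb E\hat\psi\hat\psi^T-\Sigma^{-1}\|_*=o(M),\qquad\mathbb E\hat\psi^T\xi=\sigma^2\operatorname{tr}\Sigma^{-1}+o(M).$$

*Proof.* Take $T$ so large that all active ages are below $T\tau$. Split $A=[A_1,A_2]$ at that age, and let $n\asymp TM$ be the number of columns of $A_1$. Put $Q_t=A_1^T\Sigma_t^{-1}A_1$, and regard $q^t$ as a diagonal matrix $q$.

We have $\|Q_t\|\le1/v_{\min}$. By (10), it suffices to treat deterministic sequences of networks in $\Omega$ for which every $Q_t-q$ is flat.

On the first $n$ indices put $u^t=s-\mu^t$. Put $y_i^t=r_i^t-s_i$ for active $i$, and $y_i^t=0$ otherwise. On the active rows, (5) becomes

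$$y^t=q^{-1}(Q_t-q)u^t+q^{-1}A_1^T\Sigma_t^{-1}(\xi+A_2s_{\rm old}),\qquad u_i^{t+1}=s_i-f_{\gamma_k^t}(s_i+y_i^t).$$

We compare this with an iteration covered by Lemma C.1, obtained by three changes:

1. Replace $s_{\rm old}$ by independent standard Gaussians. Then $\xi+A_2s_{\rm old}$ becomes $U\omega$, where $U=[\sigma I,(A_2A_2^T)^{1/2}]$ and $UU^T=\Sigma_t-A_1V^tA_1^T$.
2. Replace each remaining $s_i$ by $\phi(g_i)$, coupled to it within $\eta$ in $L^2$. Here $\phi(g_i)$ has mean $0$ and variance $1$, and $\phi$ is smooth with two bounded derivatives.
3. At active indices use $F(g,y)=\alpha\big(\phi(g)-f(\phi(g)+y)-\beta-\beta'y\big)$. Choose $\alpha,\beta,\beta'$ so that the three moment conditions hold exactly, with $\nu_i^t=1/\gamma_k^t$ and second moment $v_k^{t+1}$. At inactive indices and at time $0$, use $F=\phi(g)$.

By (6), $(\alpha,\beta,\beta')=(1,0,0)+O(\eta)$. Let $B_t=q^{-1}(Q_t-q)$ and $H_t=q^{-1}A_1^T\Sigma_t^{-1}U$ on the active rows. Let the other rows, and the other $\nu_i^t$, be zero. Then $B_t$ is flat and $H_t$ is bounded. On the active block,

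$$B_tV^tB_t^T+H_tH_t^T=q^{-1}\big(Q_t-qV^tQ_t-Q_tV^tq+q^2V^t\big)q^{-1}.$$

This differs from $q^{-1}-V^t=\operatorname{diag}(1/\gamma_k^t)$ by a flat matrix. So Lemma C.1 applies.

The original iteration is Lipschitz, with constants independent of $T$ and $\phi$. The two iterations therefore differ in mean square by at most $C_\varepsilon(\eta^2T+e^{-2T})M$. Since $f''$ is bounded, the same bound holds in squared Frobenius norm for their matrices $D_t$, and for the products in Lemma C.1(b). The bound is an arbitrarily small multiple of $M$ if we take $T$ large and then $\eta$ small.

Lemma C.1(a) now gives the first claim in (i). For the second, $a_i^T\nabla r_i-1=\partial y_i/\partial s_i$. This is a sum of diagonal entries of the products in (b), multiplied by bounded factors.

For (ii), the comparison version of $\hat\psi$ is $\Sigma^{-1}(A_1u+U\omega)$, and both $\Sigma^{-1}A_1$ and $\Sigma^{-1}U$ are bounded. Apply Lemma C.1(c), together with $\|X\|_*\le\sqrt M\|X\|_F$ for $M\times M$ matrices. The mean of $u$ contributes trace norm $O(|\mathbb Eu|^2)=o(M)$. The mean square bound transfers both conclusions to $\hat\psi$. ∎

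### E. Proof of Theorem IV.1

By Lemma A.1,

$$\langle\|AA^T\|_F^2\rangle=\sum_i\langle(G^2)_{ii}\rangle=O(M).\tag{14}$$

*Step 1: the readout reaches every solution.* Since $V\ge V^*$, we have $\gamma_k\le\gamma_k^*$ and $X:=(\Sigma^*)^{-1}-\Sigma^{-1}\succeq0$. Both profiles satisfy (12). Subtracting, and using that $I$ is increasing, gives $\langle\operatorname{tr}X\rangle\le(O(\varepsilon)+o(1))M$. By (14) and $\|X\|_F^2\le\sigma^{-2}\operatorname{tr}X$,

$$\sum_i\langle Q_{ii}^*-Q_{ii}\rangle=\langle\operatorname{tr}(AA^TX)\rangle\le(O(\sqrt\varepsilon)+o(1))M .$$

Because $1/Q_{ii}=1/\hat\gamma_i+v_k$ and $v_k\ge v_k^*$, we have $\hat\gamma_i^*-\hat\gamma_i\le C(Q_{ii}^*-Q_{ii})$ on $\Omega$. The complement of $\Omega$ contributes $o(M)$. Hence

$$L\sum_k(\gamma_k^*-\gamma_k)\le(O(\sqrt\varepsilon)+o(1))M.\tag{15}$$

By Lemma D.1(i), the readout has error at most $m(\gamma_k)+\varepsilon+o(1)$ at all but $o(M)$ active indices. Its error is bounded at the exceptional ones. At inactive indices the error is $1\le m(\gamma_k)+\kappa\gamma_k$, and these terms $\kappa\gamma_k$ sum to $O(\varepsilon)M$. Since $m$ is Lipschitz, (15) gives, in probability,

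$$\sum_i\big(\mathbb E(s_i-\hat s_i)^2-m(\gamma_k^*)\big)_+\le(O(\sqrt\varepsilon)+o(1))M.\tag{16}$$

*Step 2: the Fisher information of the state.* Let $p$ be the density of $x$. Put $\psi=-\nabla\log p(x)=\mathbb E[\xi\mid x]/\sigma^2$, so that $J=\mathbb E\psi\psi^T\preceq\sigma^{-2}I$.

Let $h$ denote differential entropy and let $x'=Wx[-1]$. Stationarity gives $h(x)-h(x')=-\log|\det W|=M/\tau$. Therefore

$$M/\tau=I(s[0];x)+h(x'+\epsilon[0])-h(x').$$

De Bruijn's identity states that $\frac d{du}h(x'+\sqrt u\,\omega)=\frac12\operatorname{tr}J(x'+\sqrt u\,\omega)$ for an independent standard Gaussian $\omega$. Fisher information decreases when an independent vector is added [28]. So the entropy difference is at least $\frac12\sigma^2(1-\lambda^2)\operatorname{tr}J$, which proves (7).

Data processing and the independence of the inputs give, for every active age $k$,

$$I(s[0];x)\ge I(s[-k];x)\ge\sum_lI(s_{k,l};r_{k,l}).$$

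Average over $k\le\theta\tau$. Apply Lemma D.1(i), the lower semicontinuity of mutual information under weak convergence, and Lemma B.1(ii). Letting $\theta\to0$ turns (7) into

$$I(\gamma_0)+R\sigma^2\operatorname{tr}J/M\le R+o(1)$$

in probability. All terms are bounded, so (12) gives

$$\langle\operatorname{tr}J-\operatorname{tr}\Sigma^{-1}\rangle\le(O(\varepsilon)+o(1))M .$$

On the other hand, $\mathbb E\hat\psi^T\psi=\mathbb E\hat\psi^T\xi/\sigma^2$. By Lemma D.1(ii), in probability,

$$\mathbb E|\psi-\hat\psi|^2=\operatorname{tr}J-\operatorname{tr}\Sigma^{-1}+o(M),\qquad\|J-\Sigma^{-1}\|_*\le C\big(M\,\mathbb E|\psi-\hat\psi|^2\big)^{1/2}+o(M).$$

Both $J$ and $\Sigma^{-1}$ are bounded. Hence $\langle\|J-\Sigma^{-1}\|_F^2\rangle\le(O(\sqrt\varepsilon)+o(1))M$. With (14),

$$\sum_i\langle|a_i^TJa_i-Q_{ii}|\rangle\le\big\langle\|AA^T\|_F\|J-\Sigma^{-1}\|_F\big\rangle\le(O(\varepsilon^{1/4})+o(1))M.\tag{17}$$

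*Step 3: no decoder does better.* We claim that

$$\sum_i\big\langle(m(\gamma_k^*)-\mathcal E_i)_+\big\rangle=o(M).\tag{18}$$

Revealing all other inputs gives $\mathcal E_i\ge m(|a_i|^2/\sigma^2)\ge1-\kappa|a_i|^2/\sigma^2$. So the ages beyond $T\tau$ contribute $O(e^{-2T})M$.

Fix $T$, draw $i$ uniformly from the younger indices, and let $\varepsilon\to0$ sufficiently slowly with $M$. Write $a=a_i$ and $x=x_\perp+x_\parallel a$, with $x_\perp\perp a$. The variance of $x_\parallel$ is $\sigma^2/|a|^2+(G^2)_{ii}/|a|^4$, which is bounded in probability.

Suppose that (18) fails. By (10), (11), (15), (17) and Lemma D.1, for some $T$ we can select a deterministic sequence of networks and indices along which:

- $|a|\le2$, the variance of $x_\parallel$ is bounded, and $\gamma_k^*\to\gamma>0$;
- $(s_i,r_i)\to(S,S_\gamma)$ in law, and $\mathbb E(a^T\nabla r_i-1)^2\to0$;
- $a^TJa\to\gamma/(1+\gamma v(\gamma))$, the Fisher information of $S_\gamma$;
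- $\limsup\mathcal E_i<m(\gamma)$.

Put $\rho(x)=r_i(x)-x_\parallel$. A shift of $\xi$ and Cauchy–Schwarz give

$$\mathbb E|a^T\nabla\rho(x+ua)|\le e^{2u^2/\sigma^2}\big(\mathbb E(a^T\nabla\rho(x))^2\big)^{1/2}\to0,$$

uniformly for bounded $u$. Integrate in $u$. Since $x_\parallel$ is tight, $\rho(x)-\rho(x_\perp)\to0$ in probability. Hence

$$\Xi:=x_\parallel-s_i+\rho(x_\perp)$$

converges in law to $\mathcal N(0,1/\gamma)$.

The pair $(\Xi,x_\perp)$ is independent of $s_i$, and observing $x$ is equivalent to observing $(s_i+\Xi,x_\perp)$. The component of $\xi$ along $a$ lets us write $\Xi=\Xi'+(\sigma/2)g$, with $g$ a standard Gaussian independent of $(s_i,\Xi',x_\perp)$.

For a probability measure $\nu$, let $\varphi_\nu$ be the density of $\nu*\mathcal N(0,\sigma^2/4)$. Consider observing $S$ in independent noise with this density. Let $p_\nu$ be the density of the observation, $\mathcal J(\nu)$ its Fisher information, and $\mathcal M(\nu)$ the MMSE. Under weak convergence of $\nu$, the functions $\varphi_\nu$, $p_\nu$, $p_\nu'$ and the posterior mean converge pointwise. By Fatou's lemma, $\mathcal J$ and $\mathcal M$ are lower semicontinuous.

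Let $\nu_M$ be the conditional law of $\Xi'$ given $x_\perp$. Then

$$\mathbb E\mathcal J(\nu_M)=a^TJa,\qquad\mathbb E\mathcal M(\nu_M)=\mathcal E_i .$$

The random measures $\nu_M$ are tight because $\Xi'$ is tight. Pass to a subsequence that converges in law to a random measure $\nu$. The mean density $\bar p=\mathbb Ep_\nu$ is that of $S_\gamma$. By lower semicontinuity,

$$\mathbb E\int p_\nu\Big(\frac{p_\nu'}{p_\nu}-\frac{\bar p'}{\bar p}\Big)^2=\mathbb E\mathcal J(\nu)-\int\frac{(\bar p')^2}{\bar p}\le0 .$$

So $p_\nu=\bar p$ almost surely. The characteristic function of $S$ is nonzero near the origin. There, the characteristic function of $\varphi_\nu$ must agree with that of $\mathcal N(0,1/\gamma)$. The two laws thus have the same moments, and so they coincide.

It follows that $\mathcal M(\nu)=m(\gamma)$ almost surely, and hence $\liminf\mathcal E_i\ge m(\gamma)$. This contradiction proves (18).

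Since $\mathcal E_i\le\mathbb E(s_i-\hat s_i)^2$ and $\varepsilon$ is arbitrary, (16) and (18) prove (a) and (b).

*Step 4: many streams.* Let $L\to\infty$ and use the profile $V^*$. By Lemma A.1 and the polynomial approximation in Lemma A.2, the mean $\langle Q_{ii}\rangle$ agrees with its annealed value up to $o(1)$, uniformly in $i$.

In the annealed model, removing column $j$ changes $\operatorname{tr}\Sigma^{-1}$ by at most $|a_j|^2/\sigma^4$. By the Efron–Stein inequality, $\operatorname{tr}\Sigma^{-1}/M$ concentrates at its mean $\bar\gamma$. Also $a_i$ is independent of $\Sigma-v_k^*a_ia_i^T$, so $\hat\gamma_i=\lambda^{2k}\bar\gamma+o(1)$ in mean square. Comparing the two values of $\langle Q_{ii}\rangle$, and using (10), gives $\gamma_k^*=\lambda^{2k}\bar\gamma+o(1)$ uniformly.

Now average the identity $M=\sigma^2\operatorname{tr}\Sigma^{-1}+\sum_iv_k^*Q_{ii}$ in the annealed model. By (3), $v_k^*q_k^*=\gamma_k^*m(\gamma_k^*)$. The mean of each summand is at most $\lambda^{2k}/\sigma^2$, so

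$$1=\sigma^2\bar\gamma+\frac1R\int_0^\infty\bar\gamma e^{-2u}m(\bar\gamma e^{-2u})\,du+o(1)=\sigma^2\bar\gamma+\frac{I(\bar\gamma)}R+o(1).$$

The left side of (4) increases strictly from $0$ to $\infty$. Hence $\bar\gamma$ converges to the unique solution, and (c) follows. ∎

### F. Proof of Corollary V.1

We first recall why $\limsup_{\gamma\to\infty}\gamma m(\gamma)\le d$; see also [26]. Let $s_0$ be the fixed value. Estimate $S$ by $s_0$ when $|S_\gamma-s_0|\le u/\sqrt\gamma$, and by $S_\gamma$ otherwise. By dominated convergence, $\gamma$ times the error has upper limit at most $d+\mathbb E[g^2;|g|>u]$. Let $u\to\infty$. It follows that

$$\limsup_{\gamma\to\infty}\gamma v(\gamma)\le\frac d{1-d},\qquad I(\gamma)\le\frac{d+o(1)}2\log\gamma .$$

Suppose that $b<(1-d)/d$. Choose $c>d/(1-d)$ and $0<\eta<1/e$ with $cb<(1-e\eta)^2$. Choose $\gamma_1\ge\max(c,2/\delta)$ such that $v(\gamma)\le c/\gamma$ for $\gamma\ge\gamma_1$. Define

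$$v_k'=(c/\gamma_1)\lambda^{2(N-k)}\quad(k<N),\qquad v_k'=1\quad(k\ge N).$$

Since $\lambda^{2N}\to e^{-2bR}$, this is a profile when $\sigma$ is small. By (11),

$$\Gamma_k(V')\ge\frac{(1-e\eta)^2\lambda^{2(k-N)}}{cb/\gamma_1+1/(2R)+\sigma^2e^{2bR}/\eta+o(1)}\ge\gamma_1\lambda^{2(k-N)},$$

if we take $R$ large and then $\sigma$ small. Hence $v(\Gamma(V'))\le V'$, and there is a solution $V^*\le V'$. For $k<N$ it satisfies $m(\gamma_k^*)\le1/\gamma_1\le\delta/2$. Apply Theorem IV.1(a) and (b).

Suppose instead that $L\to\infty$ and $b<1/d$. Put $\gamma'=(2/\delta)e^{2bR}$. For large $R$ we have $I(\gamma')<R$. For small $\sigma$, the solution of (4) then exceeds $\gamma'$. Theorem IV.1(b) and (c) give the claim.

For the converse, reveal the noise and the positions of the nonzero samples. The state then consists of $M$ linear functionals of independent $\mathcal N(0,1/d)$ variables. The total variance it explains is $1/d$ times the trace of a projection of rank at most $M$. Revealing information cannot increase any $\mathcal E_i$, so $\sum_i(1-\mathcal E_i)\le M/d$. ∎

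## References

[1] H. Jaeger and H. Haas, "Harnessing nonlinearity: predicting chaotic systems and saving energy in wireless communication," *Science*, vol. 304, 2004.

[2] H. Jaeger, "Short term memory in echo state networks," *GMD Report 152*, 2001.

[3] O. L. White, D. D. Lee, and H. Sompolinsky, "Short-term memory in orthogonal neural networks," *Phys. Rev. Lett.*, vol. 92, 2004.

[4] S. Ganguli and H. Sompolinsky, "Short-term memory in neuronal networks through dynamical compressed sensing," *Proc. NIPS*, 2010.

[5] A. S. Charles, H. L. Yap, and C. J. Rozell, "Short term memory capacity in networks via the restricted isometry property," *Neural Computation*, vol. 26, 2014.

[6] A. S. Charles, D. Yin, and C. J. Rozell, "Can random linear networks store multiple long input streams?" *Proc. IEEE GlobalSIP*, 2014.

[7] A. S. Charles, D. Yin, and C. J. Rozell, "Distributed sequence memory of multidimensional inputs in recurrent networks," *J. Mach. Learn. Res.*, vol. 18, 2017.

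[8] R. Couillet, G. Wainrib, H. Sevi, and H. Tiomoko Ali, "The asymptotic performance of linear echo state neural networks," *J. Mach. Learn. Res.*, vol. 17, 2016.

[9] G. Ballarin, L. Grigoryeva, and J.-P. Ortega, "Memory of recurrent networks: Do we compute it right?" arXiv:2305.01457.

[10] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[11] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, vol. 116, 2019.

[12] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 2012.

[13] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

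[14] K. Takeuchi, "Orthogonal approximate message-passing for spatially coupled linear models," arXiv:2210.06019.

[15] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for R < C," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[16] C. Rush, A. Greig, and R. Venkataramanan, "Capacity-achieving sparse superposition codes via approximate message passing decoding," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[17] M. Opper and O. Winther, "Expectation consistent approximate inference," *J. Mach. Learn. Res.*, vol. 6, 2005.

[18] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[19] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[20] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753.

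[21] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

[22] F. Xiao and D. T. M. Slock, "Gaussian-process dynamics of diagonal expectation propagation under variance-profile Gaussian measurements," arXiv:2606.04531.

[23] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[24] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[25] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, vol. 143, 2009.

[26] Y. Wu and S. Verdú, "MMSE dimension," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[27] V. P. Leonov and A. N. Shiryaev, "On a method of calculation of semi-invariants," *Theory Probab. Appl.*, vol. 4, 1959.

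[28] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, 1991.
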